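# Sparse Matrices Have Sparse Low-Rank Factors, up to an Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sparse the factors of a low-rank approximation of a sparse matrix can be, if the approximation must compete with the truncated SVD of the same rank. Let $A$ be a real $m\times n$ matrix with at most $\Delta n$ nonzeros, $\Delta\ge1$, and let $0<\epsilon\le1/2$. For every $k$ we construct a rank-$k$ deflation whose squared Frobenius error exceeds the optimum by at most $\epsilon n\|A\|_2^2$, and whose vectors have at most $(\Delta/\epsilon)^{O(\epsilon^{-1}\log^4(1/\epsilon))}$ nonzeros each. This bound does not depend on $m$, $n$, $k$ or any singular value gap. If every row and column has at most $\Delta$ nonzeros, the excess can be made $\epsilon\|A\|_F^2$, with a larger bound that still depends only on $\Delta$ and $\epsilon$. For $\Delta\ge9$ and small $\epsilon$, some matrices require $\Delta^{\Omega(1/\sqrt\epsilon)}$ nonzeros per column of the factors, on average.

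## 1. Introduction

A sparse matrix $A\in\mathbb R^{m\times n}$ is cheap to store, but its truncated singular value decomposition (SVD) usually is not. Let $\mathrm{best}_k(A)$ be the SVD truncated to $k$ terms, and put $\phi_k(A)=\sum_{i\le k}\sigma_i^2(A)$. Our benchmark is the following classical fact.

**Theorem 1.1** (Eckart–Young). *If $\operatorname{rank}B\le k$, then*
$$\|A-B\|_F^2\ge\|A-\mathrm{best}_k(A)\|_F^2=\|A\|_F^2-\phi_k(A).$$

Zhang, Zha and Simon [22] proposed to save storage with an approximation $X_kD_kY_k^T$, where $D_k$ is diagonal and $X_k,Y_k$ are sparse. Their Algorithm SLRA performs $k$ deflation steps with thresholded singular vectors. They bound its error in terms of the discarded mass, but they do not bound the number of entries that survive. We ask the question that this leaves open: *if $A$ has a bounded number of nonzeros per column, can $k$ deflation steps nearly match $\mathrm{best}_k(A)$ using vectors with a bounded number of nonzeros?*

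For additive error the answer is yes, even when the singular vectors are completely dense. If $\mathrm{nnz}(A)\le\Delta n$, Theorem 3.7 gives
$$\|A-X_kD_kY_k^T\|_F^2\le\|A-\mathrm{best}_k(A)\|_F^2+\epsilon n\|A\|_2^2\tag{1.1}$$
with a number of nonzeros per vector that depends only on $\Delta$ and $\epsilon$. The bound is informative when $k$ is a fixed fraction of $n$, which is when the SVD needs quadratic storage. The experiments in [22] include such ranks. Our factors need only $O_{\Delta,\epsilon}(k)$ storage, and the rank is not increased.

Section 2 reviews earlier work and describes the construction. Section 3 analyzes it. Section 4 replaces $n\|A\|_2^2$ by $\|A\|_F^2$ for matrices with bounded row and column counts. Section 5 shows that the sparsity must be exponential in a power of $1/\epsilon$, and Section 6 lists what remains open.

Throughout, $\|\cdot\|$ is the 2-norm, $\langle A,B\rangle=\operatorname{tr}A^TB$, and all implied constants are absolute.

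## 2. Sparse low-rank approximation

Kolda and O'Leary [14] save storage by restricting the entries of the factors. Stewart [19] uses columns and rows of $A$, joined by a dense middle matrix. Boutsidis and Woodruff [3] obtain relative error in that form with $O(k/\epsilon)$ columns and rows. Magdon-Ismail and Boutsidis [18] obtain relative error with $O(k/\epsilon)$ nonzeros per column in one of the two factors. These two guarantees hold for all matrices and measure error more strictly than (1.1), but their storage bounds are at least quadratic in $k$. Woodruff and Yasuda [21] assume sparse singular vectors, or compete with the best sparse factors. Kumar and Volk [15] prove lower bounds for exact factorizations.

The closest positive results come from electronic structure theory. A spectral projector of a sparse matrix is nearly sparse when there is a gap [2]. Truncating it, however, gives neither exact low rank nor sparse factors. Localized bases for its range, called Wannier functions, exist for gapped periodic systems in low dimensions under a topological condition [4]. They are commonly computed by projecting trial vectors and orthonormalizing the result [6]. We follow this plan without a gap, periodicity or geometry. We know of no earlier sparsity bound of this generality that is independent of $n$ and $k$.

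We keep the framework of [22]. A *deflation* with unit vectors $x_j,y_j$ is the recurrence
$$A_0=A,\qquad d_j=x_j^TA_{j-1}y_j,\qquad A_j=A_{j-1}-d_jx_jy_j^T .$$
It satisfies $A_k=A-X_kD_kY_k^T$ and $\|A_k\|_F^2=\|A\|_F^2-\sum_jd_j^2$. We change only the choice of the vectors.

**Example.** The singular vectors of $\operatorname{tridiag}(1,2,1)$ have entries of modulus at most $\sqrt{2/(n+1)}$. Thresholding one of them with discarded norm at most $\epsilon$ keeps at least $(1-\epsilon^2)(n+1)/2$ entries. For this matrix there is an easy alternative: cut it into short diagonal blocks. If the graph of $A$ is an expander, every partition into small blocks cuts a fixed fraction of the edges, so that remedy is unavailable.

We select all $k$ directions together, by a filtered version of the randomized range finder [12].

> **Algorithm SB (Sparse basis).** The input is a sparse symmetric $M$ with $0\preceq M\preceq I$, a rank $k$ and a tolerance $\epsilon$.
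>
> 1. [Filter] Choose $\mu,\nu$ by Lemma 3.2. Set $H=M-\mu I$ and $F=H+(H^2+\nu^2I)^{1/2}$.
> 2. [Sketch] Choose a sparse $n\times k$ matrix $\Omega$ by Lemma 3.4. Set $C=F\Omega$.
> 3. [Orthonormalize] Form the regularized version $V$ of $C(C^TC)^{-1/2}$ given in (3.6).
> 4. [Sparsify] Return a sparse matrix $Z$ close to $V$ in the 2-norm.

We apply this with $M=A'^TA'$, where $A'$ is $A$ with its densest rows and columns set to zero. The deflation vectors are the normalized columns of $A'Z$ and $Z$.

The filter has two useful properties. First, it can be tuned so that the error per column of $M$ is $O(\epsilon)$ while almost all singular values of $C$ are at least of order $\epsilon$. Second, Steps 1 and 3 can be expressed through linear systems of condition number about $1/\epsilon$ that perform both steps at once. Their costs therefore do not multiply.

## 3. Error analysis

We first show that a nearly orthonormal basis is enough for deflation.

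**Lemma 3.1.** *Let $A,A'\in\mathbb R^{m\times n}$ and $Z=[z_1,\dots,z_k]$, with $\|A'\|\le1$ and $\|Z\|\le1$. Put $\delta=k-\|Z\|_F^2$. Deflate $A$ with unit vectors satisfying $z_j=\|z_j\|y_j$ and $A'z_j=\|A'z_j\|x_j$. Then*
$$\sum_jd_j^2\ge2\langle A,A'ZZ^T\rangle-\|A'Z\|_F^2-2\delta .$$

*Proof.* Let $B_j=\sum_{i\ge j}A'z_iz_i^T$, so $\|B_j\|\le1$. The difference $B_j-B_{j+1}$ is a multiple of $x_jy_j^T$, which is orthogonal to $A_j$. Hence $\langle A_{j-1},B_j\rangle=\langle A_j,B_{j+1}\rangle+d_jx_j^TB_jy_j$. Summing over $j$ gives
$$2\langle A,A'ZZ^T\rangle=2\sum_jd_jx_j^TB_jy_j\le\sum_jd_j^2+\sum_j\|B_jy_j\|^2 .$$
Let $E=I-Z^TZ$. Then $0\preceq E\preceq I$ and $\|E\|_F^2\le\operatorname{tr}E=\delta$. Let $E_L$ be the lower triangle of $E$, including the diagonal. We have $B_jz_j=A'Z(I-E_L)e_j$ and $\|B_jy_j\|^2\le\|B_jz_j\|^2+E_{jj}$. Since $E_L+E_L^T\succeq0$,
$$\sum_j\|B_jy_j\|^2\le\|A'Z\|_F^2+\|A'ZE_L\|_F^2+\delta\le\|A'Z\|_F^2+2\delta .\qquad\square$$

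In the next four lemmas, $M$ is symmetric with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_n\ge0$, and $\Lambda_k=\sum_{i\le k}\lambda_i$. We assume that $\epsilon$ is below a suitable absolute constant, and that
$$\tau=\lceil\epsilon^{-24}\rceil,\qquad n\ge2\tau,\qquad3\epsilon n<k<(1-3\epsilon)n.\tag{3.1}$$
For $\mu\in\mathbb R$ and $\nu>0$, define
$$h_i=\lambda_i-\mu,\quad r_i=\sqrt{h_i^2+\nu^2},\quad f_i=h_i+r_i,\quad p_i=\frac{f_i^2}{f_i^2+\nu^2}=\frac12\Big(1+\frac{h_i}{r_i}\Big).$$
The $f_i$ are the eigenvalues of $F$. Also put
$$\kappa=\frac1n\sum_ip_i(1-p_i)=\frac1n\sum_i\frac{\nu^2}{4r_i^2}.$$

**Lemma 3.2.** *There are $\mu,\nu$ with $\sum_ip_i=k$ and $\nu^2\kappa=\epsilon^2$. They satisfy $\nu\ge2\epsilon$, $\max_ir_i\le2$ and $\sum_i\lambda_ip_i\ge\Lambda_k-\epsilon n/2$.*

*Proof.* For each $\nu$, the sum $\sum p_i$ decreases strictly from $n$ to $0$ as $\mu$ increases. So $\sum p_i=k$ defines $\mu$ as a continuous function of $\nu$.

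As a function of $h$, the quantity $p$ has derivative $\nu^2/(2r^3)\le1/(2r)$. Thus all $p_i$ tend to $k/n$ as $\nu\to\infty$, and $\nu^2\kappa\to\infty$. Since $\nu^2\kappa\le\nu^2/4$, the value $\epsilon^2$ is attained, at some $\nu\ge2\epsilon$.

By the Cauchy–Schwarz inequality,
$$\sum_i\frac{\nu^2}{2r_i}\le n\nu\sqrt\kappa=\epsilon n.\tag{3.2}$$
Using $\sum p_i=k$, we obtain
$$\Lambda_k-\sum_i\lambda_ip_i\le\sum_i\big(\max(h_i,0)-h_ip_i\big)=\sum_i\frac{|h_i|\nu^2}{2r_i(r_i+|h_i|)}\le\frac{\epsilon n}2 .$$

Suppose that some $r_i>2$. Then $r>1$ on the interval spanned by the $h_i$, so the $p_i$ differ from one another by at most $1/2$. Moreover, (3.2) gives $\sum\min(p_i,1-p_i)\le\sum\nu^2/(2r_i^2)\le\epsilon n$. Either all $p_i\le3/4$, in which case $k\le3\epsilon n$, or all $p_i\ge1/4$, in which case $n-k\le3\epsilon n$. Both contradict (3.1). $\square$

Fix these parameters, and put $L_i=f_i^2/\nu^2$. From $f_i(r_i-h_i)=\nu^2$ we get
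$$\|H\|\le2,\qquad\|F\|\le4,\qquad\epsilon^2/4\le L_i\le4\epsilon^{-2},\qquad\kappa\ge\epsilon^2/4 .$$

We first analyze a Gaussian sketch. That its projector has diagonal entries close to $p_i$ is a standard random matrix phenomenon; see [17]. We use two known estimates.

* An $a\times k$ standard Gaussian matrix has $\sigma_k\ge\sqrt a-\sqrt k-t$, except with probability $e^{-t^2/2}$ [7].
* Let $\mathcal S$ be a closed subset of the unit sphere, and let $w=\mathbb E\max_{v\in\mathcal S}g^Tv$ for a standard Gaussian vector $g$. If $w<a/\sqrt{a+1}$, a uniformly random subspace of codimension $a$ misses $\mathcal S$, except with probability $3.5\exp(-(a/\sqrt{a+1}-w)^2/18)$ [10].

**Lemma 3.3.** *Let $G\in\mathbb R^{n\times k}$ have independent $N(0,1/n)$ entries, and let $\Gamma$ be the orthogonal projector onto the range of $FG$. With probability at least $1-\epsilon$,*
$$\sigma_k(FG)\ge\epsilon/12,\qquad\operatorname{tr}M\Gamma\ge\Lambda_k-\epsilon n .$$

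*Proof.* By rotation invariance, we may take $M$ diagonal. Under (3.1), the exceptional events below have total probability less than $\epsilon$.

Append $n$ independent rows to $G$ to obtain $\hat G$, and let $\hat L=\operatorname{diag}(L_1,\dots,L_n,0,\dots,0)$. Let $\mathcal S$ consist of the unit vectors $v\in\mathbb R^{2n}$ with $v^T\hat Lv\le\kappa/16$. Since
$$\frac1{1+2L_i}\le1-p_i-\tfrac12p_i(1-p_i),$$
the Cauchy–Schwarz inequality gives
$$w^2\le(1+\kappa/8)\operatorname{tr}(I+2\hat L)^{-1}\le2n-k-\kappa n/4 .$$
Thus $\sqrt{2n-k}-w\ge\kappa\sqrt n/12\ge\epsilon^{-10}/48$. Outside exceptional events, the range of $\hat G$ misses $\mathcal S$ and $\sigma_k(\hat G)\ge1/3$. Then $\|FGy\|^2\ge\nu^2\kappa\|y\|^2/144$ for all $y$, which is the first claim.

Let $g_i^T$ be the rows of $G$. Set $W=\sum_jL_jg_jg_j^T$ and $W_i=W-L_ig_ig_i^T$. The Sherman–Morrison formula gives
$$\Gamma_{ii}=\psi_i(q_i),\qquad\psi_i(q)=\frac{L_iq}{1+L_iq},\qquad q_i=g_i^TW_i^{-1}g_i .$$
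Except with probability $ne^{-\epsilon^2n/32}$, deleting any one row of $G$ leaves smallest singular value at least $\epsilon$. Then $\|W_i^{-1}\|\le4\epsilon^{-4}$ for all $i$. Given such a $W_i$, Bernstein's inequality puts $q_i$ within $\epsilon^{-4}n^{-1/3}$ of $\frac1n\operatorname{tr}W_i^{-1}$, except with probability $2e^{-\Omega(n^{1/3})}$.

The matrix $W_i^{-1}-W^{-1}$ has rank at most one and norm at most $\|W_i^{-1}\|$. So all $q_i$ lie within $2\epsilon^4$ of $q=\frac1n\operatorname{tr}W^{-1}$. Therefore $|\Gamma_{ii}-\psi_i(q)|\le8\epsilon^2\le\epsilon/4$.

Now $p_i=\psi_i(1)$, and the differences $\psi_i(q)-\psi_i(1)$ all have the same sign. Since $\sum\Gamma_{ii}=k=\sum p_i$, their absolute values sum to at most $\epsilon n/4$. Hence $\sum|\Gamma_{ii}-p_i|\le\epsilon n/2$, and Lemma 3.2 gives the second claim. $\square$

We pass to a sparse sketch by Lindeberg's replacement method [5]. Put
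$$\eta=\epsilon/24,\qquad\zeta=\epsilon^2,\qquad\Gamma(Q)=I-\zeta^2(FQQ^TF+\zeta^2I)^{-1}.$$
We need the following theorem of Le, Levina and Vershynin [16]. Consider a graph on $a$ vertices with independent edges, each of probability at most $d/a$. With probability at least $1-1/a$, the following holds for every set of at most $10a/d$ vertices. If deleting the edges at these vertices leaves maximum degree $d'$, then the new adjacency matrix is within $O(\sqrt d+\sqrt{d'})$, in the 2-norm, of the expectation of the original one.

**Lemma 3.4.** *There is $\Omega\in\mathbb R^{n\times k}$, with $\|\Omega\|=O(1)$ and at most $4\tau$ nonzeros in each row and column, such that $F\Omega$ has $O(\epsilon n)$ singular values below $\eta$ and*
$$\operatorname{tr}M\Gamma(\Omega)\ge\Lambda_k-O(\epsilon n).$$

*Proof.* Let $\Omega_0=(Z_1-Z_2)/\sqrt{2\tau(1-\tau/n)}$, where $Z_1,Z_2$ have independent Bernoulli$(\tau/n)$ entries. The entries of $\Omega_0$ and $G$ have mean zero, variance $1/n$ and third absolute moment $O(\tau^{-1/2}/n)$. For $\operatorname{Im}z=\zeta$, define
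$$\mathcal R_Q(z)=\begin{bmatrix}-zI&FQ\\Q^TF&-zI\end{bmatrix}^{-1},\qquad\|\mathcal R_Q(z)\|\le1/\zeta .$$
Changing one entry of $Q$ by $t$ perturbs the inverted matrix by a matrix of rank two and norm at most $4|t|$. So for $\|J\|\le1$, the third derivative of $\operatorname{tr}J\mathcal R_Q(z)$ in that entry is $O(\zeta^{-4})$. Replacing the $nk$ entries one at a time and using Taylor's formula gives
$$|\mathbb E\operatorname{tr}J\mathcal R_{\Omega_0}(z)-\mathbb E\operatorname{tr}J\mathcal R_G(z)|=O(n\zeta^{-4}\tau^{-1/2})=O(\epsilon^4n).\tag{3.3}$$

Consider
$$\alpha(Q)=\sum_{j=1}^k\chi(\sigma_j(FQ)),\quad\chi(s)=\frac1\pi\int_{-\eta}^{\eta}\frac{\zeta\,dt}{(s-t)^2+\zeta^2},\qquad\beta(Q)=\Lambda_k-\operatorname{tr}M\Gamma(Q).$$
Both $\alpha$ and $\beta$ lie in $[0,n]$. For $\beta$, this is because $0\preceq\Gamma(Q)\preceq I$ and $\operatorname{rank}\Gamma(Q)\le k$. In terms of the diagonal blocks of $\mathcal R_Q$,
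$$\alpha(Q)=\frac1\pi\int_{-\eta}^\eta\operatorname{Im}\operatorname{tr}[\mathcal R_Q(t+i\zeta)]_{22}\,dt,\qquad\Gamma(Q)=I+i\zeta[\mathcal R_Q(i\zeta)]_{11}.$$
We have $\chi\ge1/4$ on $[0,\eta]$ and $\chi=O(\epsilon)$ on $[2\eta,\infty)$. On the event of Lemma 3.3, also $\|\Gamma(G)-\Gamma\|=O(\epsilon^2)$. Thus $\mathbb E(\alpha+\beta)(G)=O(\epsilon n)$. By (3.3) and Markov's inequality, $(\alpha+\beta)(\Omega_0)=O(\epsilon n)$ with probability at least $3/4$.

Call a row or column *bad* if it has more than $2\tau$ nonzeros in $Z_1$ or in $Z_2$. Each is bad with probability at most $2e^{-\tau/3}$. So with probability at least $3/4$, at most $n/\tau$ are bad. Set them to zero to obtain $\Omega$. Apply the quoted theorem to the two bipartite graphs, with $a=n+k$ and $d=a\tau/n$. Their expectations cancel, and $\|\Omega\|=O(1)$ with probability at least $1-2/n$.

Choose an outcome in all three events. Since $\operatorname{rank}(\Omega-\Omega_0)\le\epsilon n$, the number of singular values below $\eta$ changes by at most $\epsilon n$. Also, $\Gamma(\Omega)-\Gamma(\Omega_0)$ has rank at most $2\epsilon n$ and norm at most one. $\square$

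Fix this $\Omega$, and let $C=F\Omega$. Form a graph on the $n$ indices of $M$ and the $k$ columns of $\Omega$, with an edge for each nonzero of $M$ or $\Omega$. A matrix indexed by vertices has *radius $R$* if it vanishes between vertices at distance greater than $R$. We use the same term when each vertex carries a Hilbert space. Radii add under multiplication.

We use the argument of Demko, Moss and Smith [8]. Suppose that $T$ has radius $O(1)$ and $\|T\|\|T^{-1}\|\le\gamma$. For $0<\delta\le1/2$, Chebyshev polynomials give a polynomial $q$ of degree $O(\gamma\log(1/\delta))$ with $\|I-TT^*q(TT^*)\|\le\delta$. Hence
$$\|T^{-1}-T^*q(TT^*)\|\le\delta\|T^{-1}\|,\tag{3.4}$$
and the approximant has radius $O(\gamma\log(1/\delta))$.

The key lemma combines (3.4) with linearization, a device familiar from [11].

**Lemma 3.5.** *There is $R=O(\epsilon^{-1}\log^{5/2}(1/\epsilon))$ such that $F$, and $\theta^2(\theta^2I+C^TC)^{-1}$ for every $\theta\ge\eta$, are each within $\epsilon^5$ in the 2-norm of a real matrix of radius $R$.*

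*Proof.* Start from $\sqrt a=\frac2\pi\int_0^\infty a(a+s^2)^{-1}ds$. Subtract the cases $a=h^2+\nu^2$ and $a=\nu^2$, and substitute $t^2=s^2+\nu^2$. This gives
$$\sqrt{h^2+\nu^2}=\nu+\frac2\pi\int_\nu^\infty\frac{\sqrt{t^2-\nu^2}}t\,\frac{h^2}{t^2+h^2}\,dt.\tag{3.5}$$
Let $\mathcal U=L^2(\{|t|\ge\nu\};\mathbb C^n)$, with the $i$th component attached to vertex $i$. Define $K:\mathbb C^n\to\mathcal U$ and $T:\mathcal U\to\mathcal U$ by
$$(Kv)(t)=\omega(t)Hv,\qquad(Tu)(t)=\frac{|t|I+i\operatorname{sgn}(t)H}{1+|t|}u(t),\qquad\omega(t)^2=\frac{\sqrt{t^2-\nu^2}}{\pi t^2(1+|t|)} .$$
Both have radius one. By (3.5), $F=F_0+K^*T^{-1}K$, where $F_0=H+\nu I$.

Put $b=\sqrt{\log(1/\epsilon)}$. Then $\int\omega^2\le\frac2\pi\log(1+1/\nu)\le b^2$. For $|h|\le2$ we have $(1+|t|)|h|/\sqrt{t^2+h^2}\le3$. Therefore
$$\|T\|\le2,\qquad\|T^{-1}\|\le1+1/\nu,\qquad\|K\|,\ \|T^{-1}K\|,\ \|K^*T^{-1}\|\le3b .$$
Applying (3.4) to $T$ gives the required approximation of $F$.

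Next consider
$$\mathcal K=\frac1{1+\theta}\begin{bmatrix}\theta I&C\\-C^T&\theta I\end{bmatrix}.$$
This is a multiple of the identity plus a skew-symmetric matrix, so $\|\mathcal K^{-1}\|\le1+1/\theta=O(1/\epsilon)$. The $(2,2)$ block of $\mathcal K^{-1}$ is $(1+\theta)\theta(\theta^2I+C^TC)^{-1}$. It therefore suffices to approximate $\mathcal K^{-1}$.

Write $\mathcal K=\mathcal K_0+\mathcal K_1\mathcal T^{-1}\mathcal K_2$, where $\mathcal T=\operatorname{diag}(T,T)$ and
$$\mathcal K_0=\frac1{1+\theta}\begin{bmatrix}\theta I&F_0\Omega\\-\Omega^TF_0&\theta I\end{bmatrix},\quad\mathcal K_1=\frac1{1+\theta}\begin{bmatrix}K^*&0\\0&-\Omega^TK^*\end{bmatrix},\quad\mathcal K_2=\begin{bmatrix}0&K\Omega\\K&0\end{bmatrix}.$$
Block elimination gives
$$\begin{bmatrix}\mathcal K_0&\mathcal K_1\\\mathcal K_2&-\mathcal T\end{bmatrix}^{-1}=\begin{bmatrix}0&0\\0&-\mathcal T^{-1}\end{bmatrix}+\begin{bmatrix}I\\\mathcal T^{-1}\mathcal K_2\end{bmatrix}\mathcal K^{-1}\begin{bmatrix}I&\mathcal K_1\mathcal T^{-1}\end{bmatrix}.$$
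The operator being inverted has radius two and norm $O(b)$. Its inverse has norm $O(b^2/\epsilon)$ and leading block $\mathcal K^{-1}$. Apply (3.4) with $\gamma=O(b^3/\epsilon)$ and $\delta=\epsilon^7$.

Finally, take real parts of the approximants. This increases neither the radii nor the errors. $\square$

We can now construct the basis.

**Theorem 3.6.** *Let $M$ be real symmetric of order $n$, with $0\preceq M\preceq I$ and at most $\Delta\ge1$ nonzeros per row. For $1\le k\le n$ and $0<\epsilon\le1/2$, there is $Z\in\mathbb R^{n\times k}$ with*
$$\|Z\|\le1,\qquad\|Z\|_F^2\ge k-\epsilon n,\qquad\operatorname{tr}Z^TMZ\ge\Lambda_k-\epsilon n,$$
*and with at most $(\Delta/\epsilon)^{O(\epsilon^{-1}\log^4(1/\epsilon))}$ nonzeros in each column.*

*Proof.* It suffices to obtain errors $O(\epsilon n)$ for small $\epsilon$, and then rescale $\epsilon$. If $n<2\tau$, use exact eigenvectors. If $k\le3\epsilon n$, take $Z=0$. If $k\ge(1-3\epsilon)n$, use rank $\lceil(1-4\epsilon)n\rceil$ and append zero columns. So we may assume (3.1).

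Let $\ell=\lceil\log_2(1/\epsilon)\rceil$, and let $P(u)=\sum_{j=0}^\ell\binom{2j}j4^{-j}u^j$ be the Taylor polynomial of $(1-u)^{-1/2}$. Set
$$S=\eta^2(\eta^2I+C^TC)^{-1},\qquad V=C(\eta^2I+C^TC)^{-1/2}P(S).\tag{3.6}$$
A singular value $\sigma$ of $C$ becomes $\sqrt{1-u}\,P(u)$, where $u=\eta^2/(\eta^2+\sigma^2)$. This number lies in $[0,1]$, and is at least $1-\epsilon$ if $\sigma\ge\eta$. By Lemma 3.4, $k-\|V\|_F^2=O(\epsilon n)$.

Both $VV^T$ and $\Gamma(\Omega)$ are diagonal in the $k$ left singular vectors of $C$, and vanish on their orthogonal complement. Hence
$$\operatorname{tr}V^TMV\ge\operatorname{tr}M\Gamma(\Omega)-(k-\|V\|_F^2)\ge\Lambda_k-O(\epsilon n).$$

We now approximate the three factors of $V$ using Lemma 3.5.

* $C$ has norm $O(1)$, and is within $O(\epsilon^5)$ of a matrix of radius $R+1$.
* $(\eta^2I+C^TC)^{-1/2}=\frac2\pi\int_0^\infty((\eta^2+t^2)I+C^TC)^{-1}dt$ has norm at most $1/\eta$. Distance to a subspace is a seminorm, so this matrix is within $\epsilon^5/\eta$ of one of radius $R$.
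* $P(S)$ has norm at most $\ell+1$, and is within $O(\ell^2\epsilon^5)$ of a matrix of radius $\ell R$.

The product $\tilde V$ of the approximants has radius $O(\ell R)$, and $\|\tilde V-V\|=O(\ell^2\epsilon^4)\le\epsilon$. Take $Z=\tilde V/(1+\epsilon)$. Then $\|Z\|\le1$ and $\|ZZ^T-VV^T\|\le4\epsilon$, which gives the other two inequalities.

The graph has degree at most $\Delta+4\tau$. So each column of $Z$ has at most $(\Delta+4\tau+1)^{O(\ell R)}$ nonzeros. $\square$

Our main theorem follows.

**Theorem 3.7.** *Let $A\in\mathbb R^{m\times n}$ have at most $\Delta n$ nonzeros, where $\Delta\ge1$. For $1\le k\le\min(m,n)$ and $0<\epsilon\le1/2$, there is a $k$-step deflation satisfying (1.1) in which every $x_j$ and $y_j$ has at most*
$$(\Delta/\epsilon)^{O(\epsilon^{-1}\log^4(1/\epsilon))}$$
*nonzeros.*

*Proof.* Scale so that $\|A\|=1$. Obtain $A'$ by setting to zero every row and column of $A$ with more than $\Delta/\epsilon$ nonzeros. Then $\|A'\|\le1$ and $\operatorname{rank}(A-A')\le2\epsilon n$. So $A-A'$ has nuclear norm at most $4\epsilon n$, and interlacing gives $\phi_k(A')\ge\phi_k(A)-2\epsilon n$.

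Apply Theorem 3.6 to $M=A'^TA'$, which has at most $(\Delta/\epsilon)^2$ nonzeros per row. Normalize the columns of $A'Z$ and $Z$ to get the $x_j$ and $y_j$, using a coordinate vector in place of any zero column. These vectors have the stated sparsity.

Since $\langle A,A'ZZ^T\rangle\ge\|A'Z\|_F^2-4\epsilon n$, Lemma 3.1 gives
$$\sum_jd_j^2\ge\|A'Z\|_F^2-10\epsilon n\ge\phi_k(A)-13\epsilon n .$$
Replace $\epsilon$ by $\epsilon/13$. $\square$

## 4. Variations

**Error relative to the Frobenius norm.** The scale $n\|A\|^2$ can be much larger than $\|A\|_F^2$. A bound on the row and column counts lets us use the smaller scale, whatever the sizes of the entries.

**Theorem 4.1.** *Let every row and column of $A$ have at most $\Delta\ge1$ nonzeros. For $1\le k\le\min(m,n)$ and $0<\epsilon\le1/2$, there is a $k$-step deflation with*
$$\|A-X_kD_kY_k^T\|_F^2\le\|A-\mathrm{best}_k(A)\|_F^2+\epsilon\|A\|_F^2$$
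*whose vectors have at most $\exp\big(O(\Delta^2\epsilon^{-3}\log^5(\Delta/\epsilon))\big)$ nonzeros each.*

*Proof.* Scale so that $\|A\|_F=1$, and order the columns by decreasing norm. The $j$th column then has squared norm at most $1/j$.

Write $A=[A^{(1)},A^{(2)},A^{(3)}]$. Here $A^{(1)}$ has $k_1=\lfloor\epsilon k\rfloor$ columns, and $A^{(2)}$ has the next $n_2=\min(n-k_1,\lceil\Delta k/\epsilon\rceil)$. By Cauchy–Schwarz in each row, the squared 2-norm of a block is at most $\Delta$ times its largest squared column norm. Thus
$$n_2\|A^{(2)}\|^2\le2\Delta^2\epsilon^{-2},\qquad\|A^{(3)}\|^2\le\epsilon/k .$$
Ky Fan's inequality, applied to $AA^T=\sum_iA^{(i)}A^{(i)T}$, gives
$$\phi_k(A)\le\|A^{(1)}\|_F^2+\phi_k(A^{(2)})+\epsilon\le\|A^{(1)}\|_F^2+\phi_{k-k_1}(A^{(2)})+2\epsilon .$$
Use $k_1$ steps to remove the columns of $A^{(1)}$ exactly. For the other steps, apply Theorem 3.7 to $A^{(2)}$ with tolerance $\epsilon^3/(2\Delta^2)$. Then $\sum d_j^2\ge\phi_k(A)-3\epsilon$. Replace $\epsilon$ by $\epsilon/3$. $\square$

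In particular, if the optimal squared error is at least $\rho\|A\|_F^2$, this deflation is within a factor $1+\epsilon/\rho$ of it.

**Small ranks.** One cannot replace $n$ by $k$ in (1.1). Take large $\Delta$-regular graphs, with $\Delta\ge3$ fixed, whose nontrivial eigenvalues have modulus at most $2\sqrt{\Delta-1}+o(1)$; random regular graphs are examples. For the adjacency matrix $A$ and unit vectors with at most $s$ nonzeros,
$$|x^TAy|\le2\sqrt{\Delta-1}+o(1)+\Delta s/n .$$
Since $\sigma_1=\Delta$, rank-one factors of bounded sparsity miss a fixed fraction of $\sigma_1^2$.

## 5. A lower bound

We now show that the exponent in Theorem 3.7 must grow as a power of $1/\epsilon$. The result applies to all factorizations, whether or not they come from deflation.

The first lemma adapts a block-counting idea that Goldreich and Tal [9] used for random Toeplitz matrices. We use Warren's bound [20] in the form given in [1]: if $N\ge w$, then $N$ real quadratic polynomials in $w$ variables have at most $(16eN/w)^w$ sign patterns, zeros included. Let $\mathcal H_N$ be the orthogonal Walsh–Hadamard matrix.

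**Lemma 5.1.** *There is $c_1>0$ with the following property. For every sufficiently large power $N$ of four, some $\xi\in\{\pm1\}^N$ gives a matrix $W=\mathcal H_N\operatorname{diag}(\xi)\mathcal H_N$ such that, for real $P,Q$ with any number of columns,*
$$\|W-PQ^T\|_F^2\le N/100\quad\Longrightarrow\quad\mathrm{nnz}(P)+\mathrm{nnz}(Q)>c_1N^{3/2}/\log N .$$

*Proof.* Index rows and columns by $\mathbb F_2^a\times\mathbb F_2^a$, where $N=4^a$. Then $W_{uv}=g(u+v)$, with $g=\mathcal H_N\xi/\sqrt N$. Group the rows by their second coordinate and the columns by their first. Each of the $N$ resulting blocks lists every entry of $g$ exactly once.

Suppose that $P,Q$ violate the conclusion. By averaging, some block has squared error at most $0.03$ and involves at most $w=\lceil3c_1N/\log N\rceil$ nonzeros of $P$ and $Q$. This block of $PQ^T$ gives a vector $\tilde g$ with
$$\|\sqrt N\mathcal H_N\tilde g-\xi\|^2\le0.03N .$$
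So the signs of $\mathcal H_N\tilde g$ agree with $\xi$ outside at most $0.03N$ positions.

At most $w$ inner indices are involved, and we renumber them within $1,\dots,w$. There are then at most $N(2\sqrt Nw)^w$ choices of a block and of $w$ positions containing its nonzeros. For each choice, the entries of $\mathcal H_N\tilde g$ are quadratic polynomials in $w$ variables. A Hamming ball of radius $0.03N$ has at most $2^{N/5}$ points. Hence at most
$$N(32eN^{3/2})^w\,2^{N/5}$$
vectors $\xi$ can occur. This is less than $2^N$ if $c_1$ is small and $N$ is large. $\square$

We place $W$ inside the truncated SVD of a sparse matrix by a variant of the Feynman–Kitaev clock construction [13].

**Theorem 5.2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For $\Delta\ge9$ and $0<\epsilon\le\epsilon_0$, there is a positive definite $A$ of even order $n$, with at most $\Delta$ nonzeros per row and condition number at most $3$, such that for $k=n/2$ and all $X,Y\in\mathbb R^{n\times k}$,*
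$$\|A-XY^T\|_F^2\le\|A-\mathrm{best}_k(A)\|_F^2+\epsilon n\|A\|^2\quad\Longrightarrow\quad\mathrm{nnz}(X)+\mathrm{nnz}(Y)\ge k\,\Delta^{c/\sqrt\epsilon}.$$

*Proof.* Let $b$ be the largest power of four with $2b+1\le\Delta$, so that $b\ge\Delta^{1/3}$. Put
$$\ell=\lfloor(10^7\epsilon)^{-1/2}\rfloor,\qquad N=b^\ell,\qquad L=8\ell+2,\qquad n=LN .$$
Since $\mathcal H_N=\mathcal H_b^{\otimes\ell}$, the matrix of Lemma 5.1 is a product $W=Q_{2\ell}\cdots Q_1$ of orthogonal matrices with $b$ nonzeros per row and column.

For $i\in\mathbb Z_L$, define $U_i=I$ when $0\le i\le2\ell$, and $U_i=W$ when $4\ell\le i\le6\ell+2$. For $1\le j\le2\ell$, let $U_{2\ell+j}=U_{L-j}=Q_j\cdots Q_1$. Let $T$ be the identity plus one quarter of the adjacency matrix of the $L$-cycle, and let $A$ have blocks $T_{ij}U_iU_j^T$.

Each row of $A$ has at most $2b+1$ nonzeros. Its eigenvalues are $1+\frac12\cos(2\pi j/L)$, repeated $N$ times for each $j\in\mathbb Z_L$. The upper half corresponds to $|j|\le2\ell$. Thus $\sigma_k$ and $\sigma_{k+1}$ equal $1\pm\frac12\sin(\pi/L)$, and $\rho=\sigma_{k+1}/\sigma_k\le1-1/L$.

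Write $A=B_*+E$ with $B_*=\mathrm{best}_k(A)$, and let $B=XY^T$. By Theorem 1.1, $B_*$ is also a best rank-$k$ approximation of $B_*+E/\rho$. So $2\langle E,B_*-B\rangle\ge-\rho\|B_*-B\|_F^2$, and
$$\|A-B\|_F^2-\|E\|_F^2\ge\|B_*-B\|_F^2/L.\tag{5.1}$$

The projector onto the upper half of the spectrum of $T$ has $(i,j)$ entry
$$\pi_r=\frac{\sin(\pi r/2)}{L\sin(\pi r/L)},\qquad r=i-j\ne0 .$$
Take $4\ell\le i\le6\ell$ and $0\le j\le2\ell$ with $r$ odd. Then $\pi_{r\pm1}=0$, so the $(i,j)$ block of $B_*$ is $\pi_rW$, with $|\pi_r|\ge1/L$. There are at least $L^2/50$ such pairs.

Suppose that $\mathrm{nnz}(X)+\mathrm{nnz}(Y)\le c_1N^{3/2}/\log N$. By Lemma 5.1, each of these blocks contributes more than $N/(100L^2)$ to $\|B_*-B\|_F^2$. By (5.1), the excess error is then greater than $n/(5000L^2)$, which exceeds $\epsilon n\|A\|^2$.

So the factors must have more than $c_1N^{3/2}/\log N$ nonzeros. For small $\epsilon_0$, this is at least $kN^{1/3}\ge k\Delta^{\ell/9}$. $\square$

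**Remark.** Since $\|A\|_F^2\le n\|A\|^2$, the same lower bound applies in the setting of Theorem 4.1.

## 6. Concluding remarks

Up to an additive error, the deflation framework of [22] can match the truncated SVD of a sparse matrix with storage linear in the rank. Dense singular vectors are no obstacle to this. Our vectors differ from the thresholded ones used in [22], and our constants are far too large to make the construction a practical method. Three questions remain.

1) For $\Delta\ge9$ and small $\epsilon$, the logarithm to base $\Delta$ of the worst-case sparsity needed for (1.1) lies between $\Omega(\epsilon^{-1/2})$ and $\epsilon^{-1}$ times a polylogarithmic factor. We have not closed this gap.

2) We do not know whether the bound in Theorem 4.1 can be made polynomial in $\Delta$ for fixed $\epsilon$.

3) It would be useful to know whether a simple greedy choice of the deflation vectors achieves any sparsity bound independent of $n$ and $k$.
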